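\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\No}{\mathcal N}
\newcommand{\T}{\mathsf T}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\OOS}{\mathrm{OOS}}
\newcommand{\OP}{O_{\mathbb P}}

\title{Sharpe Ratios of Linear Predictive Models\\ with Persistent Signals and Estimated Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the in- and out-of-sample performance of strategies that forecast $m$ assets from $p$ signals by least squares on $T$ observations. For iid Gaussian signals, we obtain exact formulas for the expected mean and variance of the P\&L, both when the residual covariance is known and when it is estimated. This completes, corrects and extends the main result of Jacquier, Muhle-Karbe and Mulligan~\cite{JMM}. For autoregressive signals, we prove that the realised Sharpe ratios concentrate around closed-form expressions, with explicit error rates. The regression coefficients are arbitrary, both $m$ and $p$ may be proportional to $T$, and the autocorrelation may tend to one. The cost of persistence is governed by the product of the number of signals and their correlation time, relative to the length of the backtest.
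\end{abstract}

\section{Introduction}

When a return forecast is fitted and backtested on the same data, part of the reported performance comes from fitting noise. The same estimation error then adds risk in live trading. Both effects lower the ``replication ratio'', the out-of-sample Sharpe ratio divided by its in-sample counterpart. Can this ratio be predicted from the design of the strategy?

For constant expected returns, Kan, Wang and Zheng~\cite{KWZ} answer the question by finding the exact laws of both Sharpe ratios. Jacquier, Muhle-Karbe and Mulligan~\cite{JMM} let expected returns depend linearly on iid Gaussian signals. Their main result (Propositions~3.1 and~B.1 there) describes the expected mean and variance of the P\&L in and out of sample. It leaves four points to simulation. First, the in-sample variance contains a remainder that is not evaluated. Second, the residual covariance matrix has to be known. Third, signals cannot be persistent, although they usually are in applications~\cite{GP}. Fourth, each Sharpe ratio is replaced by a ratio of expected moments, without an error bound.

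This paper treats all four points analytically. Proposition~\ref{prop:exact} gives the four expected moments exactly, with known or estimated covariance. Theorem~\ref{thm:main} concerns the random Sharpe ratios themselves. It gives closed forms and error rates for AR(1) signals with a common autocorrelation, again with known or estimated covariance. Its error bounds are uniform in the regression coefficients.

We find that estimating the covariance inflates most of the out-of-sample variance, at a given expected return, by the factor $(T-p)/(T-p-m)$. Persistence has a different effect. Let $b$ be the correlation time of the signals, defined in~\eqref{eq:notation}, and put $\lambda=bp/T$. When per-period Sharpe ratios are small, persistence leaves the backtest unchanged to first order, but it multiplies the out-of-sample estimation risk by $\lambda+\sqrt{1+\lambda^2}$. A degree of persistence that is harmless for one signal can therefore be costly for several dozen.

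Section~\ref{sec:model} introduces the model. Section~\ref{sec:main} states and interprets the results, Section~\ref{sec:lit} relates them to earlier work, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:general} gives a more general form of the in-sample formula. Appendices~\ref{app:exact} and~\ref{app:limit} contain the proofs.

\section{Model Setup}\label{sec:model}

Returns $r_{t+1}\in\R^m$ and signals $s_t\in\R^p$ satisfy
\[
r_{t+1}=\beta s_t+\epsilon_{t+1},\qquad s_t=\phi s_{t-1}+\sqrt{1-\phi^2}\,u_t,\qquad 0\le\phi<1 .
\]
The sequences $\epsilon_t\sim\No(0,\Sigma_\epsilon)$ and $u_t\sim\No(0,\Sigma_s)$ are iid and independent of each other, both covariance matrices are positive definite, and $(s_t)$ is stationary. The case $\phi=0$ is the model of~\cite{JMM} without intercept. The training dates are $t=1,\dots,T$, and we write
\begin{equation}\label{eq:notation}
n=T-p,\qquad d=T-p-m,\qquad \gamma=\frac pT,\qquad b=\sum_{k\in\mathbb Z}\phi^{2|k|}=\frac{1+\phi^2}{1-\phi^2}.
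\end{equation}

\subsection{The True Sharpe Ratio}

The matrices $\beta,\Sigma_s,\Sigma_\epsilon$ enter our results only through
\[
g_1=\tr\Gamma,\qquad g_2=\tr(\Gamma^2),\qquad\text{where }\Gamma=\Sigma_s^{1/2}\beta^\T\Sigma_\epsilon^{-1}\beta\,\Sigma_s^{1/2}.
\]
The Markowitz portfolio $\Sigma_\epsilon^{-1}\beta s_t$ has Sharpe ratio $g_1/\sqrt{2g_2+g_1}$. We also set $\bar\mu=g_1+m\gamma$.

\subsection{The In-Sample Sharpe Ratio}

Let $S$, $R$ and $E$ be the matrices with columns $s_t$, $r_{t+1}$ and $\epsilon_{t+1}$, for $1\le t\le T$. Define
\[
M=SS^\T,\qquad H=S^\T M^{-1}S,\qquad \widehat\beta=RS^\T M^{-1},\qquad \widehat\Sigma_\epsilon=\tfrac1nR(I-H)R^\T .
\]
The diagonal entries $h_t$ of the projection $H$ are the leverages. The strategy holds $Z\widehat\beta s_t$ and earns $\pi_t=(Z\widehat\beta s_t)^\T r_{t+1}$. An indicator $\chi$ distinguishes two choices of the weight matrix:
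\[
\chi=0:\quad Z=\Sigma_\epsilon^{-1}\ \text{(known covariance)},\qquad\qquad \chi=1:\quad Z=\widehat\Sigma_\epsilon^{-1}\ \text{(estimated covariance)}.
\]
The backtest reports
\[
\mu_\IS=\frac1T\sum_{t=1}^T\pi_t,\qquad V_\IS=\frac1{T-1}\sum_{t=1}^T(\pi_t-\mu_\IS)^2,\qquad \SR_\IS=\frac{\mu_\IS}{\sqrt{V_\IS}}.
\]

\subsection{The Out-of-Sample Sharpe Ratio}

After date $T$ the matrix $Z\widehat\beta$ is kept fixed. Let $\mu_\OOS$ and $V_\OOS$ be the mean and variance of its P\&L on an independent copy of $(s_t,r_{t+1})$, conditionally on the training data. Put $\SR_\OOS=\mu_\OOS/\sqrt{V_\OOS}$. By the ergodic theorem, this is the almost sure limit of the sample Sharpe ratio over a growing test period. If $\phi=0$, then $\Ex[\mu_\OOS]$ and $\Ex[V_\OOS]$ are also the expected sample mean and variance over any test period of length at least two, which are the quantities studied in~\cite{JMM}.

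\section{Main Results}\label{sec:main}

We begin with iid signals, for which all four moments can be computed exactly. Appendix~\ref{app:general} extends the in-sample formula to other weight matrices, an intercept, arbitrary signals and non-Gaussian residuals.

\begin{proposition}\label{prop:exact}
Let $\phi=0$ and define
\[
V_0=2g_2+\frac{(T+3p-4)g_1+(T+p-2)m\gamma}{T-1}+\frac{2n\,[(2m+3)g_1+(m+1)m\gamma]}{(T-1)(T+2)}.
\]
\emph{(i)} If the covariance is known and $n\ge2$, then
\[
\Ex[\mu_\IS]=\bar\mu,\qquad \Ex[V_\IS]=V_0,\qquad \Ex[\mu_\OOS]=g_1,\qquad \Ex[V_\OOS]=2g_2+\frac{T\bar\mu}{n-1}.
\]
\emph{(ii)} If the covariance is estimated and $d\ge4$, then $\Ex[\mu_\IS]=\frac{n}{d-1}\bar\mu$, $\Ex[\mu_\OOS]=\frac n{d-1}g_1$, and
\begin{align*}
\Ex[V_\IS]&=\frac{n^2}{(d-1)(d-3)}\bigg[V_0-\frac{(m+3)T\bar\mu}{(T-1)(T+2)}+\frac2d\Big(g_1^2-g_2+\frac{(m-1)(p-1)(2g_1+m\gamma)}{T-1}\Big)\bigg],\\
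\Ex[V_\OOS]&=\frac{n^2}{d(d-1)(d-3)}\big[2(d-1)g_2+2g_1^2+T\bar\mu\big].
\end{align*}
\end{proposition}

The two means and the out-of-sample variance in (i) are due to~\cite{JMM}. The formula for $V_0$ and part (ii) are new. The proof, in Appendix~\ref{app:exact}, splits returns into fitted values and regression residuals, which are independent given the signals.

\begin{remark}[A correction]
The derivation in~\cite{JMM} equates $\Ex[V_\IS]$ with $\Var[\pi_t]$. These differ in general, because the in-sample P\&Ls all contain $\widehat\beta$ and are correlated. For $m=p=1$ and $\beta=0$, the remainder in~\cite[Proposition~3.1]{JMM} vanishes and that formula gives $(T^2+7T-2)/(T^2(T+2))$. The exact value is $(T+6)/(T(T+2))$.
\end{remark}

\begin{remark}[The omitted remainder]
The remainder in~\cite{JMM} is small in the simulations reported there, but not uniformly small. For $m=p=T/10$ and $\Gamma=I_p$, dropping it gives a variance of order $T^2$, whereas $V_0$ is of order $T$.
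\end{remark}

\subsection{Accuracy of Closed-Form Sharpe Ratios}

We now allow any $\phi\in[0,1)$ and turn to the realised Sharpe ratios. Put $a=(1-\phi)/(1+\phi)$ and
\begin{equation}\label{eq:constants}
\begin{aligned}
\delta&=\gamma\,\frac{b\gamma+\sqrt{1+(b^2-1)\gamma^2}}{1-\gamma^2},&\qquad
z&=\frac{\sqrt{\delta+1/a}-\sqrt{\delta+a}}{\sqrt{\delta+1/a}+\sqrt{\delta+a}},\\
\omega&=\frac{z(\phi-z)}{1-\phi z},&
\ell&=\frac{1+b\delta}{1+2b\delta+\delta^2}+\frac{\gamma\,\omega^2}{1-z^4}.
\end{aligned}
\end{equation}
Here $\delta$ measures the mean squared error of the forecast, and $\ell$ the dispersion of the leverages over time. For iid signals, $\delta=\gamma/(1-\gamma)$ and $\ell=1-\gamma$. Define
\begin{align}
v_\IS&=2g_2+(1+3\gamma)g_1+(1+\gamma)m\gamma+\frac{2m}T\Big(\frac{2\gamma}{\delta}g_1+\ell m\gamma\Big)+\chi\Big(\frac{2\bar\mu^2}d-\frac mT\bar\mu\Big),\label{eq:vis}\\
v_\OOS&=2g_2+\Big(\frac nd\Big)^{\chi}\big[(1+\delta)g_1+m\delta\big]+\chi\,\frac{2g_1^2}d.\label{eq:voos}
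\end{align}
As usual, $X=\OP(c)$ along a sequence of models means that $X/c$ is tight.

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1)$ and $\chi\in\{0,1\}$. Consider any sequence of models $(T,m,p,\phi,\beta,\Sigma_s,\Sigma_\epsilon)$ such that
\[
m+p\le(1-\eta)T,\qquad bp\le T/\eta,\qquad \rho:=\sqrt{\frac bT}+\frac1{\sqrt{mp+Tg_1}}\longrightarrow0 .
\]
Then
\[
\SR_\IS=\frac{g_1+m\gamma}{\sqrt{v_\IS}}\big(1+\OP(\rho^{1/2})\big),\qquad
\SR_\OOS=\frac{g_1}{\sqrt{v_\OOS}}\big(1+\OP(\rho)\big)+\OP(T^{-1/2}),
\]
and the replication ratio satisfies
\begin{equation}\label{eq:repl}
\frac{\SR_\OOS}{\SR_\IS}=\frac{g_1}{g_1+m\gamma}\sqrt{\frac{v_\IS}{v_\OOS}}+\OP(\rho^{1/2}).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. There is no condition on the rank or the norm of $\beta$, or on the condition numbers of $\Sigma_s$ and $\Sigma_\epsilon$. Each of $m$ and $p$ may stay bounded or grow as fast as $T$. We do not claim that the rate $\rho^{1/2}$ is optimal.

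\begin{remark}[Ratios of moments]
For $\phi=0$, the two closed forms agree with the ratios $\Ex[\mu]/\sqrt{\Ex[V]}$ from Proposition~\ref{prop:exact} up to a factor $1+O(1/T)$. So the approximation proposed in~\cite[Section~3.2]{JMM}, with the corrected variance, describes the outcome of a single backtest. The condition $mp+Tg_1\to\infty$ cannot be omitted. For $m=p=1$, $\beta=0$ and $\phi=0$, the central limit theorem shows that $\sqrt T\,\SR_\IS$ converges in law to $|\No(0,1)|$.
\end{remark}

\subsection{The Replication Ratio}

Suppose in addition that $\bar\mu\to0$, so that per-period Sharpe ratios are small. Then $\gamma$ and $m/T$ tend to zero, and $g_2\le g_1^2$ is negligible. With $\lambda=bp/T$, formula~\eqref{eq:repl} becomes
\begin{equation}\label{eq:simple}
\frac{\SR_\OOS}{\SR_\IS}=\frac{Tg_1}{\sqrt{\big(Tg_1+mp\big)\big(Tg_1+(\lambda+\sqrt{1+\lambda^2})\,mp\big)}}+o_{\mathbb P}(1).
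\end{equation}
The first factor in the denominator reflects the noise fitted in the backtest. The second reflects estimation risk in live trading, and only this one depends on persistence.

\subsection{Unknown Covariances}

Estimating $\Sigma_\epsilon$ multiplies the expected P\&L by $n/(d-1)$ in both periods, which by itself has no effect on Sharpe ratios. The loss appears in~\eqref{eq:voos}: the bracket is multiplied by $n/d$, and the term $2g_1^2/d$ is added. For $\beta\ne0$, the closed-form out-of-sample Sharpe ratio is therefore strictly smaller than with known covariance. The ratio of moments in Proposition~\ref{prop:exact} is also smaller in every finite sample, because $(d-1)^2>d(d-3)$ and $d<n$. When $m/T\to0$, the loss is negligible.

\subsection{Autoregressive Signals}

The simulations in~\cite[Section~3.4]{JMM} use one signal and detect little effect of persistence unless $\phi>0.99$. This agrees with~\eqref{eq:simple}, since $\lambda=b/T$ in that case. With many signals the effect sets in much earlier. Take one asset with known variance, $p=30$, $T=600$ and $g_1=0.05$. Evaluating~\eqref{eq:repl} gives a replication ratio of about $51\%$ for $\phi=0$ and about $34\%$ for $\phi=0.97$. The closed-form in-sample Sharpe ratio is $0.29$ per period in both cases, so it gives no warning of the difference.

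\section{Comparison with the Literature}\label{sec:lit}

The closest work is~\cite{JMM}, from which we take the model and the question. Kan, Wang and Zheng~\cite{KWZ} allow for estimated covariances and obtain full distributions, but expected returns are constant in their setting. Inverse Wishart calculations such as those behind Proposition~\ref{prop:exact}(ii) are standard in that literature.

Paulsen and S\"ohl~\cite{PS} separate noise fit from estimation error in the Sharpe ratio, which is the distinction visible in~\eqref{eq:simple}. Pav~\cite{Pav} bounds the expected out-of-sample signal-noise ratio, also for portfolios that are linear in features. His bound has the form of our out-of-sample expression for $\phi=0$ and $\bar\mu\to0$. Kelly, Malamud and Zhou~\cite{KMZ} and D\"orsek~\cite{Dor} study the out-of-sample Sharpe ratio of ridge-based timing strategies for one asset. They allow $p>T$, which we do not.

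The prediction risk of regression with serially correlated covariates is analysed by Atanasov, Zavatone-Veth and Pehlevan~\cite{AZP} and by Moniri and Hassani~\cite{MH}; see also~\cite{LT} for inference. When $p$ is proportional to $T$, our $\delta$ corresponds to the zero-ridge case of such deterministic equivalents. It is also observed in~\cite{AZP} that correlated covariates with white noise increase the risk. We claim no novelty for these facts, and we derive $\delta$ again only because we need rates that remain valid as $\phi\to1$ and $p/T\to0$.

Prediction risk does not determine the in-sample Sharpe ratio. Each $\pi_t$ contains a term close to $mh_t$, so for $m$ of order $T$ the backtest's variance depends on the small fluctuations of the leverages. Lemma~\ref{lem:hat} computes these, including the effect of the two ends of the sample. Its method, Gaussian integration by parts combined with the Poincar\'e inequality, is classical in random matrix theory~\cite{PSh}.

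\section{Conclusion}\label{sec:concl}

The expected moments of the P\&L of a least-squares strategy have exact formulas for iid Gaussian signals, whether or not the covariance is estimated. The realised Sharpe ratios follow closed forms even when the signals are persistent. The number of assets relative to $T-p$ determines the cost of estimating the covariance, and $bp/T$ determines the cost of persistence.

Theorem~\ref{thm:main} assumes Gaussian data, no intercept, one autocorrelation for all signals, and signals that are independent of the residuals. It does not cover signals with different half-lives or signals built from past returns.

\begin{thebibliography}{KWZ24}
\small
\bibitem[AZP24]{AZP} A.~Atanasov, J.~A. Zavatone-Veth and C.~Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.
\bibitem[D\"or26]{Dor} P.~D\"orsek. A Hilbert space perspective on the virtue of complexity in return prediction. arXiv:2612.47386, 2026.
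\bibitem[GP13]{GP} N.~G\^arleanu and L.~H. Pedersen. Dynamic trading with predictable returns and transaction costs. \emph{J. Finance} 68, 2013.
\bibitem[HMT11]{HMT} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem[JMM25]{JMM} A.~Jacquier, J.~Muhle-Karbe and J.~Mulligan. In-sample and out-of-sample Sharpe ratios for linear predictive models. arXiv:2501.03938, version of December 2025.
\bibitem[Jan97]{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[KWZ24]{KWZ} R.~Kan, X.~Wang and X.~Zheng. In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. \emph{J. Financial Economics} 155, 2024.
\bibitem[KMZ24]{KMZ} B.~Kelly, S.~Malamud and K.~Zhou. The virtue of complexity in return prediction. \emph{J. Finance} 79, 2024.
\bibitem[LT26]{LT} S.~Lahiry and D.~Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476, 2026.
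\bibitem[MH24]{MH} B.~Moniri and H.~Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702, 2024.
\bibitem[PS11]{PSh} L.~Pastur and M.~Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. AMS, 2011.
\bibitem[PS16]{PS} D.~Paulsen and J.~S\"ohl. Noise fit, estimation error and a Sharpe information criterion. arXiv:1602.06186, 2016.
\bibitem[Pav14]{Pav} S.~E. Pav. Bounds on portfolio quality. arXiv:1409.5936, 2014.
\bibitem[Pis86]{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
\bibitem[vR88]{vR} D.~von Rosen. Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.} 15, 1988.
\end{thebibliography}

\appendix

\section{General Case of the In-Sample Formula}\label{app:general}

In the appendices, $r_t$ and $\epsilon_t$ denote the $t$-th columns of $R$ and $E$. Sums over $t$ run from $1$ to $T$, and $\bar x=T^{-1}\sum_tx_t$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

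For a deterministic symmetric weight matrix $Z$, put $G=\beta^\T Z\beta$, $F=\beta^\T Z\Sigma_\epsilon Z\beta$ and
\begin{gather*}
k_1=\tr(Z\Sigma_\epsilon),\qquad k_2=\tr((Z\Sigma_\epsilon)^2),\qquad k_3=\Ex[(\epsilon_t^\T Z\epsilon_t)\,\epsilon_t],\qquad k_4=\Var[\epsilon_t^\T Z\epsilon_t]-2k_2,\\
q_t=s_t^\T Gs_t,\qquad f_t=s_t^\T Fs_t,\qquad x_t=q_t+k_1h_t .
\end{gather*}
Both $k_3$ and $k_4$ vanish for Gaussian residuals.

\begin{proposition}\label{prop:general}
Let $p<T$.

\emph{(i)} Let $S$ be any random matrix of rank $p$. Let the residuals be independent of $S$, iid and centred, with finite fourth moments. Then $\Ex[\mu_\IS\mid S]=\bar x$ and
\begin{equation}\label{eq:cond}
\begin{aligned}
(T-1)\Ex[V_\IS\mid S]={}&\sum_t(x_t-\bar x)^2+\sum_t\Big[\big(1+3h_t-\tfrac4T\big)f_t+k_2h_t\big(1+h_t-\tfrac2T\big)\Big]\\
&+\sum_t\Big[2h_t\big(1+h_t-\tfrac2T\big)k_3^\T Z\beta s_t+\big(1-\tfrac1T\big)k_4h_t^2\Big].
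\end{aligned}
\end{equation}

\emph{(ii)} Let the residuals be Gaussian and the signals iid $\No(\mu_s,\Sigma_s)$. Suppose that the first $\iota\in\{0,1\}$ signals equal the constant $1$ and that the others are centred and nondegenerate. With $c=\frac{2n(T-\iota)}{T^2(T+2-\iota)}$,
\begin{align*}
\Ex[V_\IS]={}&2\tr((G\Sigma_s)^2)+4\mu_s^\T G\Sigma_sG\mu_s+\frac{(T+3p-4)(\tr(F\Sigma_s)+\mu_s^\T F\mu_s)+(T+p-2)k_2\gamma}{T-1}\\
&+\frac{Tc}{T-1}\Big[\tr\big((2k_1G+3F)\Sigma_s\big)+(k_1^2+k_2)\frac{p-\iota}{T-\iota}\Big].
\end{align*}
\end{proposition}

Part (ii) replaces the in-sample variance in~\cite[Proposition~B.1]{JMM}.

\section{Proof of Propositions~\ref{prop:general} and~\ref{prop:exact}}\label{app:exact}

\subsection{In-sample moments for a fixed weight matrix}

Condition on $S$, and suppose first that the residuals are Gaussian. The matrices $Y=RH=\beta S+EH$ and $\widehat E=E(I-H)$ are independent. Their columns satisfy $y_t\sim\No(\beta s_t,h_t\Sigma_\epsilon)$ and $\widehat\epsilon_t\sim\No(0,(1-h_t)\Sigma_\epsilon)$. Write
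\[
\pi_t=\pi_t'+\pi_t'',\qquad \pi_t'=y_t^\T Zy_t,\qquad \pi_t''=y_t^\T Z\widehat\epsilon_t .
\]
Since $\widehat EY^\T=0$, we have $\sum_t\pi_t''=0$. Hence $T\mu_\IS=\tr(ZJ)$, where $J=YY^\T$. The sign change $\widehat E\mapsto-\widehat E$ removes the cross terms, so
\begin{equation}\label{eq:split}
(T-1)\Ex[V_\IS\mid S]=\Ex\Big[\sum_t(\pi_t')^2-\frac{(\tr ZJ)^2}T+\sum_t(\pi_t'')^2\,\Big|\,S\Big].
\end{equation}
Given $S$, the variable $\pi_t'$ has mean $x_t$ and variance $2k_2h_t^2+4h_tf_t$. The variable $\pi_t''$ has second moment $(1-h_t)(f_t+k_2h_t)$. Moreover,
\begin{equation}\label{eq:J}
J=XX^\T,\qquad X=\beta M^{1/2}+ES^\T M^{-1/2},
\end{equation}
and the $p$ columns of $ES^\T M^{-1/2}$ are iid $\No(0,\Sigma_\epsilon)$. Thus $\tr(ZJ)$ has mean $T\bar x$ and variance $2pk_2+4\sum_tf_t$. Inserting these values into~\eqref{eq:split}, and using $\sum_th_t=p$, gives the first line of~\eqref{eq:cond}.

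For general residuals, consider a polynomial $\text{const}+\sum_tl_t^\T\epsilon_t+\sum_{t,t'}A_{tt'}\epsilon_t^\T Z\epsilon_{t'}$. Its mean is the same as in the Gaussian case. By independence, its second moment exceeds the Gaussian one by $\sum_t(2A_{tt}l_t^\T k_3+A_{tt}^2k_4)$. For $\pi_t$, the only nonzero diagonal coefficient is $A_{tt}=h_t$, and $l_t=(1+h_t)Z\beta s_t$. For $\sum_t\pi_t$, we have $A_{tt}=h_t$ and $l_t=2Z\beta s_t$ for every $t$. This gives the second line of~\eqref{eq:cond} and proves Proposition~\ref{prop:general}(i).

For (ii), the case $p=\iota$ follows directly from (i), so let $p'=p-\iota\ge1$ and $T'=T-\iota$. Whiten the $p'$ random signals and call them $s_t'$. If $\iota=1$, subtract their sample mean. The resulting matrix has the form $(M')^{1/2}O$, where $M'$ is Wishart with $T'$ degrees of freedom and $O$ is a uniformly distributed orthonormal $p'$-frame in a space of dimension $T'$. The matrices $M'$ and $O$ and, if $\iota=1$, the sample mean are independent. Consequently
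\[
h_t-\frac\iota T=|Oe_t|^2\sim\frac{T'}T\,\mathrm{Beta}\Big(\frac{p'}2,\frac n2\Big),\qquad
\Ex[|s_t'|^2\mid H]=\frac{\iota p'}T+T'\Big(h_t-\frac\iota T\Big).
\]
Orthogonal transformations of the whitened signals preserve both their law and $H$. So $\Ex[s_t'\mid H]=0$, and $\Ex[s_t's_t'^\T\mid H]$ is a multiple of the identity. For every symmetric matrix $A$, it follows that
\begin{equation}\label{eq:lev}
\Ex[h_t]=\gamma,\qquad \Var[h_t]=\frac{p'c}{T'},\qquad \Cov[h_t,s_t^\T As_t]=c\tr(A\Sigma_s).
\end{equation}
The $q_t$ are iid and $\bar h=\gamma$ is deterministic. Therefore
\[
\Ex\sum_t(x_t-\bar x)^2=(T-1)\Var[q_t]+2Tk_1\Cov[h_t,q_t]+Tk_1^2\Var[h_t].
\]
Taking expectations in~\eqref{eq:cond} now proves (ii).

From here on $\chi\in\{0,1\}$ and the model is that of Section~\ref{sec:model}. The P\&L is invariant under invertible linear transformations of the returns and of the signals. We may therefore assume $\Sigma_\epsilon=I$ and $\Sigma_s=I$, so that $\Gamma=\beta^\T\beta$. The quantities in Appendix~\ref{app:general} then refer to $Z=I$:
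\[
k_1=k_2=m,\qquad f_t=q_t=s_t^\T\Gamma s_t,\qquad x_t=q_t+mh_t .
\]
Proposition~\ref{prop:general} with $\iota=0$ gives the in-sample part of Proposition~\ref{prop:exact}(i).

\subsection{In-sample moments for an estimated covariance}

Now $Z=n(\widehat E\widehat E^\T)^{-1}$. The matrix $\widehat E\widehat E^\T$ is standard Wishart with $n$ degrees of freedom, and is independent of $(S,Y)$. For $d\ge4$ and $\kappa=n^2/(d(d-1)(d-3))$, the inverse Wishart moments~\cite{vR} are
\begin{equation}\label{eq:IW}
\Ex[Z]=\frac n{d-1}I,\qquad \Ex[Z_{ij}Z_{kl}]=\kappa\big[(d-2)I_{ij}I_{kl}+I_{ik}I_{jl}+I_{il}I_{jk}\big].
\end{equation}
The first identity gives $\Ex[\mu_\IS]=\frac n{d-1}\bar\mu$. The second gives
\[
\Ex[(\pi_t')^2\mid S,Y]=\kappa d\,|y_t|^4,\qquad
\Ex[(\tr ZJ)^2\mid S,Y]=\kappa d(\tr J)^2-2\kappa\big[(\tr J)^2-\tr(J^2)\big].
\]
The law of $\widehat E$ is invariant under rotations of the range of $I-H$. Hence $\Ex[\widehat\epsilon_t\widehat\epsilon_t^\T\mid S,Y,Z]=(1-h_t)Z^{-1}$, and
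\[
\Ex[(\pi_t'')^2\mid S]=\frac n{d-1}(1-h_t)x_t=\kappa d\Big(1-\frac{m+3}n\Big)(1-h_t)x_t .
\]
Identity~\eqref{eq:split} still holds, since $Z$ is even in $\widehat E$. Let $V_\IS^0$ denote the in-sample variance for $Z=I$. Comparing the two cases, we obtain for every $\phi$
\begin{equation}\label{eq:condest}
\Ex[V_\IS\mid S]=\kappa d\Big[\Ex[V_\IS^0\mid S]-\frac{m+3}{n(T-1)}\sum_t(1-h_t)x_t+\frac{2Q}{dT(T-1)}\Big],
\end{equation}
where $Q=\Ex[(\tr J)^2-\tr(J^2)\mid S]$. Put $\Lambda=\beta M\beta^\T$. Wick's formula applied to~\eqref{eq:J} yields
\begin{align*}
\Ex[(\tr J)^2\mid S]&=(\tr\Lambda)^2+(mp+2)(2\tr\Lambda+mp),\\
\Ex[\tr(J^2)\mid S]&=\tr(\Lambda^2)+(m+p+1)(2\tr\Lambda+mp),
\end{align*}
so that
\begin{equation}\label{eq:Q}
Q=(\tr\Lambda)^2-\tr(\Lambda^2)+(m-1)(p-1)(2\tr\Lambda+mp).
\end{equation}
If $\phi=0$, then $\Ex\tr\Lambda=Tg_1$ and
\[
\Ex[(\tr\Lambda)^2-\tr(\Lambda^2)]=\sum_{t\ne t'}\Ex[q_tq_{t'}-(s_t^\T\Gamma s_{t'})^2]=T(T-1)(g_1^2-g_2).
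\]
Also, \eqref{eq:lev} gives $\Ex\sum_t(1-h_t)x_t=nT\bar\mu/(T+2)$. Substituting into~\eqref{eq:condest} proves the in-sample part of Proposition~\ref{prop:exact}(ii).

\subsection{Out-of-sample moments}

For $W=Z\widehat\beta$, the formulas for Gaussian quadratic forms give
\begin{equation}\label{eq:oos}
\mu_\OOS=\tr(\beta^\T W),\qquad V_\OOS=|W|^2+|\beta^\T W|^2+\tr((\beta^\T W)^2).
\end{equation}
Given $S$, the rows of $\widehat\beta-\beta$ are iid $\No(0,M^{-1})$ and independent of $Z$. This gives both expected means. Put $\tau=\tr M^{-1}$, $\theta=\tr(\Gamma M^{-1})$ and $N=\widehat\beta\beta^\T$. Given $S$, we have the following expectations:
\[
\Ex[\widehat\beta\widehat\beta^\T]=\beta\beta^\T+\tau I,\quad \Ex\tr(N^2)=g_2+\theta,\quad \Ex|N|^2=g_2+m\theta,\quad \Ex(\tr N)^2=g_1^2+\theta .
\]
For $\chi=0$, the three terms of $V_\OOS$ thus have conditional means $g_1+m\tau$, $g_2+\tau g_1$ and $g_2+\theta$. For $\chi=1$, \eqref{eq:IW} gives $\Ex[ZAZ]=\kappa[(d-1)A+(\tr A)I]$ for symmetric $A$, and
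\[
\Ex[\tr((ZN)^2)\mid N]=\kappa\big[(d-2)\tr(N^2)+|N|^2+(\tr N)^2\big].
\]
The three conditional means are then $\kappa$ times
\[
(n-1)(g_1+m\tau),\qquad (d-1)g_2+g_1^2+(n-1)\tau g_1,\qquad (d-1)g_2+g_1^2+(n-1)\theta .
\]
With $D=(1+\tau)g_1+m\tau+\theta$, we conclude that for every $\phi$
\begin{equation}\label{eq:condoos}
\Ex[V_\OOS\mid S]=\begin{cases}2g_2+D,&\chi=0,\\ \kappa\,[\,2(d-1)g_2+2g_1^2+(n-1)D\,],&\chi=1.\end{cases}
\end{equation}
If $\phi=0$, then $\Ex[M^{-1}]=I/(n-1)$, so $\Ex[D]=T\bar\mu/(n-1)$. This completes the proof of Proposition~\ref{prop:exact}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:limit}

\subsection{Notation and standard tools}

We write $\|\cdot\|_q$ for the $L^q$ norm. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\eta$ and $q$, and all bounds are asserted once $\rho$ is sufficiently small. Put
\[
\xi=\sqrt{b/T},\qquad \nu=\sqrt p/T,\qquad \sigma^2=g_2+\bar\mu .
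\]
The assumptions and $g_1^2\le pg_2$ give
\begin{equation}\label{eq:orders}
b\gamma\lesssim1,\qquad \gamma\le\delta\lesssim\gamma,\qquad b\nu\lesssim\xi,\qquad \bar\mu^2\lesssim T\sigma^2,\qquad T^{-1/2}+(T\sigma^2)^{-1/2}\le\rho .
\end{equation}
The rows of $S$ are iid $\No(0,C)$, where $C_{tt'}=\phi^{|t-t'|}$. So $S=S_0C^{1/2}$ for a standard Gaussian matrix $S_0$. We have $2b=a+1/a$, $\|C\|\le1/a\le2b$ and $(C^2)_{tt}\le b$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] A function $f$ of a standard Gaussian vector satisfies the Poincar\'e inequality $\|f-\Ex f\|_q\lesssim\|\nabla f\|_q$ for $q\ge2$~\cite{Pis}. If $f\ge0$, it follows that $\big\|f-\|f\|_2\big\|_2\lesssim\|\nabla f\|_2$.
\item[(F2)] A polynomial $f$ of degree two in Gaussian variables satisfies $\|f\|_q\lesssim\|f\|_2$~\cite[Theorem~5.10]{Jan}.
\item[(F3)] Let $X$ be a standard Gaussian $k\times l$ matrix. Then $\Ex\|X\|^q\lesssim(k+l)^{q/2}$. For $2\le k\le l$, its least singular value satisfies $\mathbb P(s_{\min}(X)\le x)\le(e\sqrt l\,x/(l-k+1))^{l-k+1}$~\cite[Proposition~A.3]{HMT}. Hence $\Ex\|(XX^\T/l)^{-1}\|^q\lesssim1$ if $k\le(1-\eta)l$ and $l$ is large. The case $k=1$ follows by adding a row.
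\end{enumerate}
The functions we differentiate are locally Lipschitz outside the set where $S$ or $\widehat E$ loses rank, and this set has codimension at least two. The bounds below show that they and their gradients have the required moments. They thus lie in the Gaussian Sobolev spaces where (F1) and integration by parts apply.

By (F3), $\Ex\|Z\|^q\lesssim1$. For $\chi=1$, differentiating $Z=n(\widehat E\widehat E^\T)^{-1}$ gives
\begin{equation}\label{eq:dZ}
|\mathrm dZ|\le2n^{-1/2}\|Z\|^{3/2}|\mathrm dE|.
\end{equation}
So (F1) implies
\begin{equation}\label{eq:Zlip}
\Var[f(Z)]\lesssim \mathrm{Lip}(f)^2/T
\end{equation}
for every $f$ that is Lipschitz in the Frobenius norm. Finally, Wick's formula and (F2) give
\begin{equation}\label{eq:qforms}
\Var\Big[\sum_tq_t\Big]=2g_2\tr(C^2)\le2bTg_2,\qquad \|s_t^\T\Gamma s_{t'}\|_q\lesssim g_1C_{tt'}+\sqrt{g_2}.
\end{equation}

\subsection{The autocorrelation matrix}

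For $x>0$, define
\[
\Theta(x)=xC(I+xC)^{-1},\qquad \psi(x)=\frac x{\sqrt{x^2+2bx+1}}.
\]
Solving a quadratic equation shows that $\psi(\delta)=\gamma$. Put $\ell_0=(1+b\delta)/(1+2b\delta+\delta^2)$.

\begin{lemma}\label{lem:C}
We have $\Ex\|M^{-1}\|^q\lesssim T^{-q}$, and $\tr\Theta(x)=T\psi(x)(1+O(\xi^2))$ uniformly in $x>0$. For $\Theta=\Theta(\delta)$,
\begin{gather}
\sum_t|\Theta_{tt}-\gamma|+\sum_t|(\Theta-\Theta^2)_{tt}-\gamma\ell_0|\lesssim b\gamma,\label{eq:Th1}\\
\sum_t(\Theta_{tt}-\gamma)^2=2\gamma(\ell-\ell_0)+O(\gamma\xi^2).\label{eq:Th2}
\end{gather}
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix of the path $1,\dots,T$, and let $P=e_1e_1^\T+e_Te_T^\T$. For $y\in[0,1)$, the matrix $C_y=(y^{|t-t'|})$ has inverse
\[
C_y^{-1}=b_yI-\frac y{1-y^2}(A+yP),\qquad b_y=\frac{1+y^2}{1-y^2}.
\]
In particular, $C^{-1}\preceq bI-\frac\phi{1-\phi^2}A$. The eigenvalues of $A$ are $2\cos\frac{k\pi}{T+1}$. So the $k$-th largest eigenvalue $\lambda_k$ of $C$ satisfies
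\[
\frac1{\lambda_k}\le a+\frac{2\phi}{1-\phi^2}\Big(1-\cos\frac{k\pi}{T+1}\Big)\le\frac1b+\frac b2\Big(\frac{k\pi}T\Big)^2 .
\]
Choose $k=\lceil\max\{p/(1-\eta),T/b\}\rceil\le T$. Then $T/b\le k\lesssim T/b$, so $k\to\infty$ and $k\lambda_k\gtrsim T$. Diagonalising $C$ gives $M\succeq\lambda_kXX^\T$ for a standard Gaussian $p\times k$ matrix $X$. The first claim follows from (F3).

Next, define $z$ and $\omega$ by~\eqref{eq:constants} with $x$ in place of $\delta$. Then $0\le z\le\phi$ and $0\le\omega\le1$. From $\big(\frac{1-z}{1+z}\big)^2=\frac{x+a}{x+1/a}$ we get
\[
b_z=\frac{\psi(x)}x(x+b),\qquad \frac z{1-z^2}=\frac{\psi(x)}x\,\frac\phi{1-\phi^2}.
\]
Since $x\Theta(x)^{-1}=xI+C^{-1}$, these identities give
\[
\psi(x)\Theta(x)^{-1}=C_z^{-1}-\frac{z(\phi-z)}{1-z^2}P=C_z^{-1}-\frac\omega{1+\omega}P .
\]
Let $K=C_z(e_1\ e_T)$, whose columns are $(z^{t-1})_t$ and $(z^{T-t})_t$. By the Woodbury identity,
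\[
\Theta(x)=\psi(x)(C_z+\Xi),\qquad \Xi=\omega K\begin{pmatrix}1&-\omega z^{T-1}\\-\omega z^{T-1}&1\end{pmatrix}^{-1}K^\T .
\]
We have $z^{T-1}\le e^{-(T-1)/(2b)}\lesssim\xi^2$. Hence $\Xi\succeq0$, and
\[
\Xi_{tt}=(1+O(\xi^2))\,\omega\,(z^{2(t-1)}+z^{2(T-t)}),\qquad \tr\Xi\lesssim\frac1{1-z^2}\le b .
\]
This proves the claim on $\tr\Theta(x)$.

Now let $x=\delta$, so that $\Theta_{tt}-\gamma=\gamma\Xi_{tt}$. Summing geometric series gives $\sum_t\Xi_{tt}^2=2\omega^2/(1-z^4)+O(b\xi^2)$, which is~\eqref{eq:Th2}. For~\eqref{eq:Th1}, note that $\gamma\|C_z\|\le\|\Theta\|\le1$. So the matrix $\Theta^2-\gamma^2C_z^2=\gamma(\Theta\Xi+\gamma\Xi C_z)$ has nuclear norm at most $2\gamma\tr\Xi\lesssim b\gamma$. Moreover,
\[
\sum_t|b_z-(C_z^2)_{tt}|\le\sum_{j\in\mathbb Z}|j|z^{2|j|}\lesssim b^2 .
\]
Since $\gamma-\gamma^2b_z=\gamma\ell_0$ and $b\gamma\lesssim1$, \eqref{eq:Th1} follows.
\end{proof}

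\subsection{Estimation error and leverages}

Put $L=M^{-1}S$, so that $H=S^\T L$ and $\tau=|L|^2$. The differentials are
\begin{equation}\label{eq:dH}
\mathrm dL=M^{-1}\mathrm dS\,(I-H)-L\,\mathrm dS^\T L,\qquad \mathrm dH=L^\T\mathrm dS\,(I-H)+(I-H)\,\mathrm dS^\T L .
\end{equation}
Call a deterministic vector $v\in\R^T$ \emph{normalised} if $v^\T Cv\le1$. Every $e_t$ is normalised. Since $Sv\sim\No(0,(v^\T Cv)I_p)$, Lemma~\ref{lem:C} shows that normalised vectors satisfy
\begin{equation}\label{eq:apriori}
\|v^\T Hv\|_q\lesssim\gamma,\qquad \big\||Lv|\big\|_q\lesssim\nu .
\end{equation}

\begin{lemma}\label{lem:hat}
We have $\|\tau-\delta\|_4\lesssim\xi\nu\le\xi\gamma$, and
\[
\Ex\sum_t(h_t-\gamma)^2=2\gamma\,(\ell+O(\xi)),\qquad \Ex\sum_t(h_t-\gamma)q_t=2g_1\Big(\frac\gamma\delta+O(\xi)\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an identity.} For fixed $u\in\R^T$ and an $\R^p$-valued function $\Phi(S)$, Gaussian integration by parts reads
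\begin{equation}\label{eq:ibp}
\Ex[(Su)^\T\Phi]=\sum_{i=1}^p\Ex\big[\partial_{e_i(Cu)^\T}\Phi_i\big],
\end{equation}
where $\partial_N$ is the derivative in the direction $\mathrm dS=N$. Fix $x>0$ and a normalised vector $v$. Put
\[
u=(I+xC)^{-1}v,\qquad w=Cu=\Theta(x)v/x,\qquad \zeta=w^\T(I-H)v,\qquad X_v=v^\T(H-\Theta(x))v .
\]
Since $u=v-xw$, we have $(Su)^\T Lv=X_v+x\zeta$. Apply~\eqref{eq:ibp} to $\Phi=fLv$ with a scalar function $f$, and use~\eqref{eq:dH}. This gives
\begin{equation}\label{eq:stein}
\Ex[fX_v]=\Ex[f\mathcal E]+\Ex[\partial_{(Lv)w^\T}f],\qquad \mathcal E=(\tau-x)\zeta-(Lw)^\T Lv .
\end{equation}
Here $0\le w^\T v\le1$ and $|w|^2\le2b$. So $|\zeta|\le1+(2b\,v^\T Hv)^{1/2}$, and $\|\zeta\|_q\lesssim1$ by~\eqref{eq:apriori}. Also $|Lw|^2\le2b\|M^{-1}\|$. Therefore
\[
\|\mathcal E\|_2\lesssim\|\tau-x\|_4+\xi\nu .
\]

\emph{Step 2: the trace.} We have $|\nabla_{S_0}\tau|^2=4|M^{-2}SC^{1/2}|^2\le8b\tr M^{-3}$. By (F1) and Lemma~\ref{lem:C}, $\|\tau-\Ex\tau\|_4\lesssim\xi\nu$. Take $x=\Ex\tau$, $f=1$ and $v=e_t$ in~\eqref{eq:stein}, and sum over $t$. This gives $|p-\tr\Theta(\Ex\tau)|\lesssim T\xi\nu=\xi\sqrt p$. Since $\xi^2\lesssim\xi/\sqrt p$, Lemma~\ref{lem:C} yields
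\[
\psi(\Ex\tau)=\psi(\delta)\big(1+O(\xi/\sqrt p)\big).
\]
Both $\Ex\tau$ and $\delta$ are $O(\gamma)$, and
\[
\frac{x\psi'(x)}{\psi(x)}=\frac{1+bx}{1+2bx+x^2}\ge\frac1{2+x^2}.
\]
Hence $|\Ex\tau-\delta|\lesssim\gamma\xi/\sqrt p=\xi\nu$, which proves the first claim.

\emph{Step 3: quadratic forms.} From now on $x=\delta$, so $\|\mathcal E\|_2\lesssim\xi\nu$. By~\eqref{eq:dH}, $\partial_{(Lv)w^\T}X_v=2\zeta|Lv|^2$. Taking $f=1$ and $f=X_v$ in~\eqref{eq:stein} gives
\begin{equation}\label{eq:Xv}
|\Ex X_v|\lesssim\xi\nu,\qquad \Ex[X_v^2]=2\Ex[\zeta|Lv|^2]+O(\xi\nu\|X_v\|_2).
\end{equation}
With~\eqref{eq:apriori}, this implies $\|X_v\|_2\lesssim\nu$. By polarisation, $\|\tilde v^\T(H-\Theta)v\|_2\lesssim\nu$ for any two normalised vectors $\tilde v,v$.

Now let $v=e_t$. The vectors $w/(2b)$ and $Ce_t/(2b)$ are normalised, and $b\nu\lesssim\xi$. Using $C(I-\Theta)=\Theta/\delta$, we obtain
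\begin{equation}\label{eq:bil}
\big\|\zeta-(\Theta-\Theta^2)_{tt}/\delta\big\|_2\lesssim\xi,\qquad \big\|e_t^\T C(I-H)e_t-\Theta_{tt}/\delta\big\|_2\lesssim\xi .
\end{equation}

\emph{Step 4: dispersion of the leverages.} By~\eqref{eq:Xv} and~\eqref{eq:bil},
\[
\Ex(h_t-\Theta_{tt})^2=\frac2\delta(\Theta-\Theta^2)_{tt}\,\Ex|Le_t|^2+O(\xi\nu^2).
\]
Sum over $t$, using~\eqref{eq:Th1}, \eqref{eq:apriori}, $\sum_t|Le_t|^2=\tau$ and $T\nu^2=\gamma$. The result is
\[
\Ex\sum_t(h_t-\Theta_{tt})^2=2\gamma\ell_0\frac{\Ex\tau}\delta+O(b\nu^2+\xi\gamma)=2\gamma\ell_0+O(\xi\gamma).
\]
The cross term $\sum_t(\Theta_{tt}-\gamma)\Ex[h_t-\Theta_{tt}]$ is $O(b\gamma\,\xi\nu)=O(\gamma\xi^2)$. Adding~\eqref{eq:Th2} proves the second claim.

\emph{Step 5: covariance with the signal.} Apply~\eqref{eq:ibp} with $u=e_t$ and $\Phi=h_t\Gamma s_t$. By~\eqref{eq:dH},
\[
\Ex[h_tq_t]=g_1\Ex[h_t]+2\Ex\big[(s_t^\T M^{-1}\Gamma s_t)\,e_t^\T C(I-H)e_t\big].
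\]
For every orthogonal matrix $O$, the map $S\mapsto OS$ preserves $H$ and the law of $S$. So $\Gamma$ may be replaced by $(g_1/p)I$ in the last expectation. Since $\Ex q_t=g_1$ and $\sum_th_t=p$, \eqref{eq:bil} and~\eqref{eq:Th1} give
\[
\Ex\sum_t(h_t-\gamma)q_t=\frac{2g_1}p\Big[\frac1\delta\sum_t\Theta_{tt}\Ex[h_t]+O(p\xi)\Big]=\frac{2g_1}p\Big[\frac{\gamma p}\delta+O(b\gamma+p\xi)\Big].
\]
As $b\gamma=p\xi^2$, the third claim follows.
\end{proof}

\subsection{In-sample average}

Given $S$, the variable $\tr J$ has mean $\sum_tq_t+mp$ and variance $2mp+4\sum_tq_t$. By~\eqref{eq:qforms} and $g_2\le g_1^2$, we get $\tr J=T\bar\mu(1+\OP(\rho))$. The matrix $Z$ is independent of $J$, and $Z\mapsto\tr(ZJ)$ has Lipschitz constant $|J|\le\tr J$. So~\eqref{eq:IW} and~\eqref{eq:Zlip} yield
\begin{equation}\label{eq:muIS}
\mu_\IS=(n/d)^\chi\,\bar\mu\,(1+\OP(\rho)).
\end{equation}

\subsection{In-sample variance}

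We use the following device twice. For $y\in\R^T$, the norm $(\sum_t(y_t-\bar y)^2)^{1/2}$ is the maximum of $\sum_tu_ty_t$ over unit vectors $u$ with $\bar u=0$. Almost everywhere, its gradient is that of $\sum_tu_ty_t$ with the maximiser $u$ held fixed. Write $U=\mathrm{diag}(u)$. For any matrix $N$ with columns $N_t$ and any $P\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:schur}
|NUP^{1/2}|^4=\Big(\sum_{t,t'}u_tu_{t'}P_{tt'}N_t^\T N_{t'}\Big)^2\le\sum_{t,t'}P_{tt'}^2(N_t^\T N_{t'})^2\le\sum_t(P^2)_{tt}|N_t|^4 .
\end{equation}
These bounds do not involve $u$, so it does not matter that $u$ is random.

\paragraph{Fluctuations due to the residuals.}
Fix $S$, and let $f=((T-1)V_\IS)^{1/2}$. We have $\sum_tu_t\pi_t=\tr(ZYUR^\T)$ with $Y=RH$. For fixed $Z$, its gradient in $E$ is $Z(YU+RUH)$. Together with~\eqref{eq:dZ}, this gives
\[
|\nabla_Ef|\lesssim(1+\|Z\|)^{3/2}\big(|YU|+|\beta SU|+|EUH|+T^{-1/2}|YUR^\T|\big).
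\]
From $YUR^\T=\beta SUS^\T\beta^\T+EHUS^\T\beta^\T+YUE^\T$ we obtain
\[
|YUR^\T|\le|\beta SUS^\T\beta^\T|+\|E\|\,(|\beta SU|+|YU|).
\]
By~\eqref{eq:schur}, \eqref{eq:apriori} and~\eqref{eq:qforms},
\begin{align*}
\Ex\big[|YU|^4+|\beta SU|^4\big]&\le\sum_t\Ex[|y_t|^4+q_t^2]\lesssim T\sigma^4,\\
\Ex|EUH|^4&\le\sum_{t,t'}\Ex[H_{tt'}^2(\epsilon_t^\T\epsilon_{t'})^2]\le3m^2\sum_t\Ex[h_t^2]+mp\lesssim T\sigma^4+mp,\\
T^{-2}\,\Ex|\beta SUS^\T\beta^\T|^4&\le T^{-2}\sum_{t,t'}\Ex(s_t^\T\Gamma s_{t'})^4\lesssim bg_1^4/T+g_2^2\lesssim bT\sigma^4 .
\end{align*}
The moments of $\|Z\|$ and $\|E\|/\sqrt T$ are bounded, and $mp\le T\sigma^2$. The Cauchy--Schwarz inequality therefore gives
\[
\Ex|\nabla_Ef|^2\lesssim\sqrt{bT}\,\sigma^2+\sqrt{mp}\lesssim\rho T\sigma^2 .
\]
Applying (F1) conditionally on $S$, we find
\begin{equation}\label{eq:Estep}
\sqrt{V_\IS}=\sqrt{\Ex[V_\IS\mid S]}+\OP(\rho^{1/2}\sigma).
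\end{equation}

\paragraph{Fluctuations due to the signals.}
It remains to evaluate~\eqref{eq:cond} and~\eqref{eq:condest}. Let $f_0=(\sum_t(x_t-\bar x)^2)^{1/2}$. By~\eqref{eq:qforms}, $\Ex\sum_t(q_t-\bar q)^2=2Tg_2(1+O(\xi^2))$. Lemma~\ref{lem:hat} then gives
\begin{equation}\label{eq:f0}
\frac{\Ex[f_0^2]}T=2g_2+\frac{2m}T\Big(\frac{2\gamma}\delta g_1+\ell m\gamma\Big)+O(\xi\sigma^2).
\end{equation}
The right-hand side is $O(\sigma^2)$, because $\ell\le1+b\gamma$. By~\eqref{eq:dH},
\[
\nabla_{S_0}f_0=2\big(\Gamma SU+mLU-mLUH\big)C^{1/2}.
\]
Apply~\eqref{eq:schur} with $P=C$ to the first two terms. For the third, use $\|C\|\le2b$ and then~\eqref{eq:schur} with $P=H$. With~\eqref{eq:apriori} and $\Ex|\Gamma s_t|^4\lesssim g_2^2$, we get
\[
\Ex|\nabla_{S_0}f_0|^2\lesssim\sqrt{bT}\,g_2+\sqrt{bT}\,m^2\nu^2+b\sqrt p\,m^2\nu^2\lesssim\xi T\sigma^2 .
\]
The last step uses $m^2\nu^2\le m\gamma$ and $bp\lesssim T$. So (F1) gives $f_0^2=\Ex[f_0^2]+\OP(\xi^{1/2}T\sigma^2)$.

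For the other terms, \eqref{eq:qforms}, Lemma~\ref{lem:hat} and the Cauchy--Schwarz inequality give
\[
\sum_tq_t=Tg_1+\OP(\xi Tg_1),\qquad \sum_t(h_t-\gamma)q_t=\OP(\sqrt T\,g_1),\qquad \sum_th_t^2=T\gamma^2+\OP(\gamma).
\]
Hence the second sum in~\eqref{eq:cond} equals $T[(1+3\gamma)g_1+(1+\gamma)m\gamma+\OP(\xi\sigma^2)]$, and
\[
\sum_t(1-h_t)x_t=n\bar\mu+\OP(\xi T\sigma^2).
\]
Also, by~\eqref{eq:qforms},
\[
\Ex\tr(\Lambda^2)=\sum_{t,t'}\Ex(s_t^\T\Gamma s_{t'})^2\lesssim bTg_1^2+T^2g_2\lesssim T^2g_2 .
\]
Since $\tr\Lambda=\sum_tq_t$, identity~\eqref{eq:Q} gives
\[
Q=(\tr\Lambda+mp)^2-\tr(\Lambda^2)-(m+p-1)(2\tr\Lambda+mp)=T^2\bar\mu^2(1+\OP(\xi))+\OP(T^2\sigma^2).
\]
Insert these estimates and~\eqref{eq:f0} into~\eqref{eq:cond} and~\eqref{eq:condest}. Using~\eqref{eq:orders} and $\kappa d=(n/d)^2(1+O(1/T))$, we obtain
\[
\Ex[V_\IS\mid S]=(n/d)^{2\chi}\big(v_\IS+\OP(\xi^{1/2}\sigma^2)\big).
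\]
By~\eqref{eq:vis}, $v_\IS\ge2g_2+(1-m/T)\bar\mu\ge\eta\sigma^2$, and $v_\IS\lesssim\sigma^2$. Combining this with~\eqref{eq:muIS} and~\eqref{eq:Estep} proves the formula for $\SR_\IS$.

\subsection{Out-of-sample average and variance}

By (F3) and Lemma~\ref{lem:C}, $\|\widehat\beta-\beta\|\le\|ES^\T M^{-1/2}\|\,\|M^{-1}\|^{1/2}=\OP(1)$. Given $S$, the variable $\tr(\beta^\T\widehat\beta)$ has mean $g_1$ and variance $\theta\le g_1\|M^{-1}\|=\OP(g_1/T)$. As a function of $Z$, the mean $\mu_\OOS$ has Lipschitz constant $|\widehat\beta\beta^\T|\le g_1+\OP(\sqrt{g_1})$. So~\eqref{eq:IW} and~\eqref{eq:Zlip} give
\begin{equation}\label{eq:muOOS}
\mu_\OOS=(n/d)^\chi\Big[g_1+\OP\big(g_1/\sqrt T\big)+\OP\big(\sqrt{g_1/T}\big)\Big].
\end{equation}

By~\eqref{eq:oos}, $\sqrt{V_\OOS}$ is a Euclidean norm of $W=Z\widehat\beta$, and it is at most $(1+2\|\beta\|^2)^{1/2}|W|$. Its Lipschitz constant in $Z$ is therefore $\OP(1+\|\beta\|^2)=\OP(1+\sigma)$, because $\|\beta\|^4\le g_2$. Let $\Psi(\widehat\beta)=\Ex[V_\OOS\mid\widehat\beta]^{1/2}$. By~\eqref{eq:Zlip},
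\[
\sqrt{V_\OOS}=\Psi(\widehat\beta)+\OP\big((1+\sigma)/\sqrt T\big).
\]
The function $\Psi$ is again a norm, with Lipschitz constant $O(1+\|\beta\|)=O(1+\sigma)$. Given $S$, the matrix $\widehat\beta$ is Gaussian, and its covariance operator has norm $\|M^{-1}\|=\OP(1/T)$. So (F1) gives
\[
\Psi(\widehat\beta)=\Ex[V_\OOS\mid S]^{1/2}+\OP\big((1+\sigma)/\sqrt T\big).
\]
By~\eqref{eq:orders}, both errors are $\OP(\rho\sigma)$. In~\eqref{eq:condoos}, we have $\tau=\delta(1+\OP(\xi))$ by Lemma~\ref{lem:hat}, and $\theta=\OP(g_1/T)$. Since $v_\OOS\ge\sigma^2$, it follows that
\[
V_\OOS=(n/d)^{2\chi}\,v_\OOS\,(1+\OP(\rho)).
\]
Together with~\eqref{eq:muOOS}, this yields
\[
\SR_\OOS=\frac{g_1}{\sqrt{v_\OOS}}(1+\OP(\rho))+\OP\Big(\frac{\sqrt{g_1/T}}\sigma\Big).
\]
The last term is $\OP(T^{-1/2})$, as $g_1\le\sigma^2$. Finally, divide by $\SR_\IS$, which is of order $\bar\mu/\sigma$. The last term then contributes $\OP(\sqrt{g_1/T}/\bar\mu)=\OP(\rho)$. The leading term $(g_1/\bar\mu)\sqrt{v_\IS/v_\OOS}$ is $O(1)$, so its relative error $\OP(\rho^{1/2})$ is also an absolute one. This proves~\eqref{eq:repl} and completes the proof of Theorem~\ref{thm:main}.\qed

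\end{document}
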